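\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,latexsym}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\AAA}{{\mathcal A}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\QQ}{{\mathcal Q}}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{remarks}[lemma]{Remarks}

\begin{document}

\title[Finite games with discrete random utilities]
{Mixed extensions of finite games with discrete random
utilities: regularity and the threshold for oddness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{91A06, 91A10, 60C05, 14N05}

\keywords{Generic finite games, regular Nash equilibria,
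oddness theorem, random games, transversality}

\begin{abstract}
Outside a set of measure zero, a finite game has only regular
Nash equilibria, and their number is odd. This says nothing
about utilities which are confined to finitely many values.
The paper proves versions for such utilities. Suppose that the
utilities are independent and that none takes any value with
probability more than $p$. Then an irregular equilibrium exists
with probability at most $|S|N^Cp$. Here $|S|$ is the number of
pure strategy combinations, $N$ is the total number of pure
strategies, and $C$ is an absolute constant. For identically
distributed utilities the factor $|S|$ can be omitted. For a
fixed number $m\geq2$ of players with $n$ strategies each and
independent uniform utilities in $\{1,...,K\}$, the threshold
is $n\log n$. With probability tending to one, all equilibria
are regular if $K/(n\log n)\to\infty$, and there is a continuum
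of equilibria if $K/(n\log n)\to0$. The main tool is a
substitute for Sard's theorem for polynomial systems with
discrete random coefficients.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{c1}

Every finite game has a Nash equilibrium in mixed strategies
\cite{Na51}. In a generic game all equilibria are regular, and
their number is finite and odd
\cite{Wi71}\cite{Ro71}\cite{Ha73}. Hertling and Vuji\'c
\cite{HV24} gave this a geometric form. They placed the mixed
strategy combinations in a product of real projective spaces
and showed, with Sard's theorem and an argument of Khovanskii
\cite{Kh77}, that the boundary hyperplanes and the indifference
hypersurfaces of a generic game meet transversally there.

In these results {\it generic} means outside a set of Lebesgue
measure zero. But the utilities of a game which is written down
or stored have finitely many digits, and all such games
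together form a set of measure zero. So one has to ask how many
digits are needed before the conclusions hold for most games.

One may enclose the exceptional games in an algebraic
hypersurface and apply the Schwartz--Zippel lemma \cite{Sc80}.
This needs more utility values than the degree of the
hypersurface. As exponentially many supports contribute to the
degree, the resulting bound is exponential in the number of
strategies. We show that polynomially many values suffice, and
in the uniform model with a fixed number of players we find the
exact order of magnitude.

Let $S=S^1\times...\times S^m$ be the set of pure strategy
combinations, and let $N=\sum_i|S^i|$. Suppose that the
utilities are independent and that none takes any value with
probability more than $p$. Our first main result,
Theorem \ref{t3.1}, says that all equilibria are regular with
probability at least $1-|S|N^Cp$, for an absolute constant $C$.
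Nothing else is assumed about the distributions. So an
arbitrary game is made regular, with high probability, by
arbitrarily small noise with $\log_2|S|+O(\log N)$ random bits
per utility. This resembles the isolation lemma of
\cite{MVV87}, where few random bits break exponentially many
ties. The bound is optimal up to the power of $N$. If the
utilities are also identically distributed, it improves to
$1-N^Cp$, for any number of players.

Our second main result, Theorem \ref{t3.2}, concerns a fixed
number $m\geq2$ of players with $n$ strategies each and
utilities in $\{1,...,K\}$. As $n\to\infty$, the proportion of
these games with a finite and odd number of equilibria tends to
$$1\quad\text{if }\ \frac{K}{n\log n}\to\infty,
\qquad\qquad 0\quad\text{if }\ \frac{K}{n\log n}\to0.$$
The order of the threshold does not depend on $m$. It comes
from equilibria in which only one player mixes.

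Both theorems rest on Theorem \ref{t5.1}, which takes the place
of Sard's theorem. For $d$ or $d+1$ polynomials of degree at
most $\delta$ in $d$ variables, with independent coefficients
and with linear coefficients as above, it bounds the
probability of a multiple or superfluous zero in $(\C^*)^d$ by
$(2\delta)^{O(d)}p^{cd}$, for large $d$ and small $p$. This is
small enough to be summed over all supports.

Ties in random games have been studied mainly for their effect
on pure equilibria \cite{ACSZ21}\cite{PT25}, and for zero-sum
matrix games \cite{Zh26}. With two players the equilibrium
equations are linear, and one meets the singularity problem
for discrete random matrices \cite{KKS95}. Karingula and Lovett
\cite{KL21} proved a bound $K^{-cd}$ for $d\times d$ matrices
with uniform integer entries, and deduced that polynomially
many values make all maximal minors nonzero. This is close to
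the two-player case of Theorem \ref{t3.1} with uniform
utilities. We know of no earlier polynomial bound for three or
more players, and of no earlier determination of the threshold,
even for two players.

The closest nonlinear result is due to Nguyen \cite{Ng16}. He
showed that a dense homogeneous system with independent
identically distributed subgaussian coefficients has a real
double root with exponentially small probability. We need
multilinear systems, arbitrary distributions, and a base which
is a power of $p$. Kozma and Zeitouni \cite{KZ13} treated a
fixed number of variables and large degree.

The proof of Theorem \ref{t5.1} adapts three known ideas. The
first is the exchange of rows of Kahn, Koml\'os and Szemer\'edi
\cite{KKS95}, in which we replace linear algebra by B\'ezout's
theorem. The second is the cutting of a real grid into cells,
as in \cite{SZ18}\cite{SS24}. The third is the bound of
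Ellenberg, Solymosi and Zahl \cite{ESZ16} for tangencies
between curves.

We obtain transversality at all points only for intersections
of expected dimension at most zero, which is what regularity
needs. We do not prove that the intersections of positive
dimension in \cite{HV24} are smooth everywhere.

Section \ref{c2} fixes notations, and section \ref{c3} states
the two main results. Section \ref{c4} prepares two lemmas,
from which section \ref{c5} derives Theorem \ref{t5.1}.
Sections \ref{c6} and \ref{c7} prove the main results.

\section{Regular games and clean systems}\label{c2}

This section translates regularity into a property of
polynomial systems on the faces of a product of projective
spaces.

\begin{definition}\label{t2.1}
(a) A finite game has a set $\AAA=\{1,...,m\}$ of $m\geq2$
players, finite sets $S^i$ of at least two pure strategies,
and utility functions $U^i:S\to\R$ on $S=\prod_iS^i$. The
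numbers $U^i(\sigma)$ are the {\it utilities}. Put
$N=\sum_i|S^i|$ and $S^{-i}=\prod_{l\neq i}S^l$. The mixed
strategies of player $i$ are the probability vectors in
$W^i=\R^{S^i}$, which has coordinates $\gamma^i_j$. The
strategy $j\in S^i$ earns
$$V^i_j=\sum_{\sigma\in S^{-i}}U^i(j,\sigma)
\prod_{l\neq i}\gamma^l_{\sigma_l}.$$
It is a {\it best reply} at a mixed strategy combination $g$ if
it maximizes $V^i_j(g)$. If all strategies which are used in
$g$ are best replies, $g$ is a {\it Nash equilibrium}.

\medskip
(b) As in \cite{HV24}, put $\P^\AAA W=\prod_i\P W^i$. It has
dimension $N-m$ and contains the sets
$H^{i,j}=\{\gamma^i_j=0\}$ and $H^{i,(j,k)}=\{V^i_j=V^i_k\}$.
A family of these sets is {\it good} if for each $i$ the pairs
$(j,k)$ which occur form a forest on $S^i$.

\medskip
(c) A {\it face} $\Sigma$ is a tuple of nonempty sets
$\Sigma^i\subset S^i$. Put $d_i=|\Sigma^i|-1$ and
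$\Sigma^{-i}=\prod_{l\neq i}\Sigma^l$. The {\it dimension} of
$\Sigma$ is $d=\sum_id_i$. After setting one coordinate of each
player equal to 1, the complex points of $\P^\AAA W$ with
support $\Sigma$ form a torus $(\C^*)^d$. On it, $V^i_j$ is a
polynomial of degree at most $\min(m,d)$ in the $d-d_i$
variables of the other players. Its coefficients are the
$U^i(j,\sigma)$ with $\sigma\in\Sigma^{-i}$, and each of the
$d-d_i$ variables is one of its monomials.

\medskip
(d) A {\it star system} is a list of differences $V^i_j-V^i_k$
such that for each $i$ the pairs $(j,k)$ form disjoint stars in
$S^i$, with {\it leaves} $j$ and centers $k$. The difference
$V^i_j-V^i_k$ {\it belongs} to player $i$.
\end{definition}

\begin{definition}\label{t2.2}
(a) For polynomials $f_1,...,f_e$ in $d$ variables, let
$Z(f_1,...,f_e)$ be their zero set in $(\C^*)^d$. The system is
{\it clean} if each irreducible component of this set contains
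a point at which $df_1,...,df_e$ are linearly independent. Then
all components have dimension $d-e$. For $e=d$ it means that
the Jacobian is invertible at each zero. For $e>d$ it means
that there is no zero. The empty system is clean. A game is
{\it clean} if each star system is clean on each face.

\medskip
(b) A {\it pattern} $(\Sigma,B)$ consists of a face $\Sigma$
and sets $\Sigma^i\subset B^i\subset S^i$ with
$\sum_i|B^i-\Sigma^i|\leq1$. Its {\it system} is a star system
with one spanning star on each $B^i$, considered on $\Sigma$.
It has $d$ or $d+1$ members. An equilibrium {\it fits} the
pattern if its support is $\Sigma$ and each $B^i$ consists of
best replies.

\medskip
(c) An equilibrium $g$ with support $\Sigma$ is {\it regular}
if each best reply at $g$ is used in $g$ and the system of
$(\Sigma,\Sigma)$ has an invertible Jacobian at $g$. A game is
{\it regular} if all its equilibria are regular.
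\end{definition}

\begin{lemma}\label{t2.3}
(a) An irregular equilibrium fits a pattern whose system is not
clean. So a clean game is regular.

(b) A regular game has a finite and odd number of equilibria.

(c) In a clean game, a good family with more than $N-m$ members
has no common point, and a good family with $N-m$ members is
transversal at each common point.
\end{lemma}

{\bf Proof:}
(a) If there is an unused best reply, add it to $\Sigma$ to
obtain $B$. Then $d+1$ polynomials have a common zero.
Otherwise take $B=\Sigma$.

(b) This is well known. Let $g$ be regular. For nearby games,
the equilibria near $g$ have the same support as $g$, and by
the implicit function theorem there is exactly one. By
compactness the number of equilibria is finite and is the same
for all nearby games. Almost all of these have an odd number
\cite{Wi71}\cite{Ha73}.

(c) Replacing each tree by a star on the same vertices does not
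change the linear span of the equations. Let the family consist
of $t$ sets $H^{i,j}$ and $e$ others, with $t+e\geq N-m$.
A common point has a support of dimension $d\leq N-m-t\leq e$.
Cleanness forces equality and an invertible Jacobian on this
face, which gives transversality.
\hfill$\Box$

\section{Games with discrete random utilities}\label{c3}

The {\it largest atom} of a random variable $X$ is
$\sup_x\Pr(X=x)$. A real random variable is {\it $p$-spread}
if its largest atom is at most $p$.

\begin{theorem}\label{t3.1}
There is an absolute constant $C$ with the following property.
Let $\AAA$ and $S$ be as in section \ref{c2}, let $p>0$, and
let the utilities be independent and $p$-spread.

(a) With probability at least $1-|S|N^Cp$ the game is clean.
Then it is regular and has a finite and odd number of
equilibria.

(b) If the utilities are also identically distributed, the game
is regular with probability at least $1-N^Cp$.
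\end{theorem}

\begin{theorem}\label{t3.2}
Fix $m\geq2$. Let each player have $n$ pure strategies, and let
the utilities be independent and uniform on $\{1,...,K\}$.

(a) If $K\geq n\log n$, the probability that the game is not
regular is at most
$$C_m\Bigl(\frac{n\log n}{K}+n^{-1/3}\Bigr),$$
where $C_m$ depends only on $m$.

(b) If $n\to\infty$ and $K=o(n\log n)$, the set of equilibria
contains a line segment with probability tending to 1.
\end{theorem}

\begin{remarks}\label{t3.3}
(i) Theorem \ref{t3.1} (a) applies to any fixed game plus
independent noise which is uniform on $K$ real numbers, with
$p=1/K$. The size of the noise plays no role.

(ii) The factor $|S|$ in part (a) is needed. Let $S^i=\Z/n\Z$.
For $l\geq2$ let $U^l(\sigma)$ be 1 if $\sum_i\sigma_i=0$, let
$U^1(\sigma)$ be 1 if $\sum_i\sigma_i\in\{0,1\}$, and let all
other utilities be 0. Add independent noise, uniform on $K$
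numbers in $[0,\frac12]$. At each of the $|S|/n$ combinations
with sum 0, the players $l\geq2$ have strict best replies.
Independently, with probability $1/K$, player 1 has two best
replies there, and then a segment of equilibria arises. So the
game is irregular with probability at least
$1-\exp(-|S|/(nK))$.
\end{remarks}

\section{Concentration and tangencies}\label{c4}

In sections \ref{c4} to \ref{c6}, $C$ denotes absolute
constants, which may change from line to line. We recall the
Kolmogorov--Rogozin inequality.

\begin{theorem}\label{t4.1} \cite{Rg61}
Let $w,\alpha>0$. Suppose that each of $r$ independent real
random variables lies in any closed interval of length $w$ with
probability at most $1-\alpha$. Then their sum lies in any such
interval with probability at most $C/\sqrt{\alpha r}$.
\end{theorem}

The first lemma provides one random subspace on which every
concentrated linear map vanishes unexpectedly often.

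\begin{lemma}\label{t4.2}
There is a constant $q_0$ with the following property. Let
$q\geq q_0$ and $s\geq40$ be integers, and put
$k=\lfloor s/20\rfloor$. Let $\xi$ be uniform on a grid
$A=A_1\times...\times A_s\subset\R^s$ with $|A_j|=q^6$. Then
there is a random linear subspace $L\subset\R^s$ such that
$$\Pr\bigl(\dim L=k\text{ and }\ell(L)=0\bigr)
\geq q^{s/100}\kappa^k$$
for every linear map $\ell$ from $\R^s$ to a real vector space
which vanishes on no standard basis vector and for which the
largest atom $\kappa$ of $\ell(\xi)$ is at least $q^{-s/200}$.
\end{lemma}

{\bf Proof:}
Below each $A_j$ is cut into {\it parts}, independently of
$\ell$. A part is {\it large} if it has at least $q$ elements.
A {\it cell} is a product of parts. Let $\BB=\prod_j\BB_j$ be
the cell which contains $\xi$. Put $t=\lfloor s/10\rfloor$.
Choose a uniform $t$-subset $J\subset\{1,...,s\}$, and then
independent uniform points $y_0,...,y_k$ of
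$\prod_{j\in J}\BB_j$. Let $L$ be spanned by the vectors
$y_r-y_0$, extended by zeros.

These vectors are differences of points of $A$. So we may
compose $\ell$ with a linear form which is injective on
$\ell(A)$, and assume $\ell(\xi)=\sum_ja_j\xi_j$ with real
$a_j\neq0$. For each $t$-subset $J$ such that all $\BB_j$ with
$j\in J$ are large, take the largest atom of
$\sum_{j\in J}a_j\xi_j$ conditional on $\BB$. Let
$\kappa^*=\kappa^*(\BB)$ be the maximum of these numbers, or 0
if there is no such $J$. We claim
\begin{equation}\label{4.1}
\|\kappa^*\|_2:=\bigl(\E(\kappa^*)^2\bigr)^{1/2}
\geq\sqrt q\,\kappa.
\end{equation}
We will use that adding an independent summand does not
increase the largest atom.

{\it The case $s\leq q^3$.} Cut $A_j$ into $q^4$ parts of $q^2$
consecutive elements. Number them in the order in which
$a_j\xi_j$ increases. Then the cells are indexed by
$\{1,...,q^4\}^s$. This cube is covered by at most
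$sq^{4(s-1)}$ lines of direction $(1,...,1)$, and a level set
of $\ell$ meets at most one cell on each line. So it meets
$\BB$ with probability at most $1/q$. Its conditional
probability is at most $\kappa^*$. The Cauchy--Schwarz
inequality gives \eqref{4.1}.

{\it The case $s>q^3$.} Let the $q^5$ smallest and the $q^5$
largest elements of $A_j$ be parts with one element. Let
$\Delta_j$ be the diameter of the rest, and cut the rest into
at most $q^4$ parts of diameter at most $\Delta_j/q^4$. Then
$\BB_j$ is large with probability at least $1-3/q$.

Let $I_0$ consist of the $\lceil s/2\rceil$ indices with the
largest values $|a_j|\Delta_j$, and let $w$ be the smallest of
these values. Split the other indices into sets $I_1,I_2$ of at
least $\lfloor s/4\rfloor$ elements. Put
$X_\nu=\sum_{j\in I_\nu}a_j\xi_j$ and $\rho=w\sqrt s/q^3$.
For $j\in I_0$, an interval of length $w$ misses either the
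$q^5$ smallest or the $q^5$ largest values of $a_j\xi_j$. By
Theorem \ref{t4.1}, $X_0$ lies in any interval of length
$4\rho$ with probability at most
$$(4\sqrt s/q^3+1)\cdot C\sqrt{q/s}\leq C/q.$$

Condition on the parts $\BB_j$ with $j\in I_1\cup I_2$. Then
$X_1$ and $X_2$ have variance at most $\rho^2/q^2$. Let
$\kappa'$ be the maximum of their largest atoms. If
$X_0+X_1+X_2$ has a given value, then $X_1$ or $X_2$ deviates
from its mean by more than $\rho$, or $X_0$ lies in a fixed
interval of length $4\rho$. Each of these three events leaves
one of $X_1,X_2$ free. So the given value has conditional
probability at most $(2q^{-2}+C/q)\kappa'$.

Outside an event of probability at most
$2^s(3/q)^{s/8}\leq\kappa/2$, at most $s/8$ of the conditioned
parts are not large. Then $I_1$ and $I_2$ each contain $t$
indices with large parts, so $\kappa'\leq\kappa^*$. Hence
$\kappa/2\leq(C/q)\,\E\kappa^*$, and \eqref{4.1} follows for
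large $q_0$.

{\it Conclusion.} Fix a cell with $\kappa^*>0$. A set $J$ which
attains $\kappa^*$ is chosen with probability at least
$2^{-s}$. Then some level set of $\ell$ has measure $\kappa^*$
in $\prod_{j\in J}\BB_j$. On an affine subspace of dimension
less than $k$, some $k$ coordinates determine the others. So
its measure is at most $q^{k-t}\leq q^{-k}\leq\kappa$ (this is
the observation of Odlyzko \cite{Od88}). Therefore
$y_0,...,y_k$ lie in the level set and are affinely independent
with probability at least $(\kappa^*-\kappa)_+^{k+1}$. By
\eqref{4.1} and $k+1\geq2$, the probability in the lemma is at
least
$$2^{-s}(\|\kappa^*\|_2-\kappa)^{k+1}
\geq2^{-s}(\sqrt q-1)^{s/20}q^{-s/200}\kappa^k
\geq q^{s/100}\kappa^k$$
for large $q_0$.
\hfill$\Box$

\medskip
The second lemma follows the proof of
\cite[Theorem 1]{ESZ16}. We give the whole argument, because we
need polynomial dependence on the degrees. The degree of a
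subvariety of $(\C^*)^d$ is the degree of its closure in
projective $d$-space.

\begin{lemma}\label{t4.3}
Let $X\subset(\C^*)^d$ be an irreducible variety of degree $D$.
Let $u$ and $v$ be independent random polynomials of degree at
most $\delta$, where $\delta\geq1$, each with finitely many
values. Let $0<\theta\leq1$. The following event has
probability at most $29(\delta D)^3\sqrt\theta$.

The function $(u-v)|_X$ is not zero, and there is an
irreducible $Y\subset X$ of codimension one such that
\begin{list}{}{}
\item[(i)] the largest atoms of $u|_Y$ and $v|_Y$ are at most
$\theta$,
\item[(ii)] at a general point of $Y$, the variety $X$ is
smooth, and $(u-v)|_X$ and its differential vanish.
\end{list}
\end{lemma}

{\bf Proof:}
Over all outcomes only finitely many $Y$ occur. Cut $X$ with a
general affine subspace of codimension $\dim X-1$. By
Bertini's theorem, the section is a curve of degree at most $D$
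which has a smooth point on each such $Y$. We can arrange that
this point is general in the sense of (ii) for all outcomes,
and that it separates the different values of $u|_Y$, and those
of $v|_Y$.

So consider an irreducible curve $\Gamma$, again of degree $D$,
with a finite nonempty set of smooth {\it marked} points $z$ at
which $u(z)$ and $v(z)$ have largest atom at most $\theta$. It
suffices to prove the bound for the event that $(u-v)|_\Gamma$
vanishes to order at least 2 at a marked point. The case $u=v$
on $\Gamma$ has probability at most $\theta$. Let $\eta$ be the
probability of the remaining case.

Put $M=\lceil1/(4\theta)\rceil$. Take independent copies
$u_1,...,u_M$ and $v_1,...,v_M$, restricted to $\Gamma$, as the
vertices of a bipartite graph. If $u_i-v_j$ is not zero and has
a multiple zero at a marked point, let $z$ be the first such
point in a fixed order. Join $u_i$ and $v_j$ by an edge with
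label $z$ if none of the other $2M-2$ functions has the value
$u_i(z)$ at $z$. As $(2M-2)\theta<\frac12$, the expected number
of edges is at least $\eta M^2/2$. The vertices on edges are
distinct functions, and the edges at one vertex have distinct
labels. Put $\Delta=(\delta D)^2$ and
$b=\lfloor\sqrt{12M\Delta}\rfloor$. We show that there are at
most
\begin{equation}\label{4.2}
2Mb\Delta\leq7(\delta D)^3M^{3/2}
\end{equation}
edges. This gives $\eta\leq28(\delta D)^3\sqrt\theta$ and the
lemma.

Let $\tau$ be a linear form which is a local coordinate at each
marked point, and write $y'=dy/d\tau$. Work on the smooth
projective model of $\Gamma$. Let $H$ be the divisor of the
hyperplane at infinity, and let $\LL(\cdot)$ denote
Riemann--Roch spaces. For a vertex $y$, the functions $\tau$
and $y$ lie in $\LL(\delta H)$. So they satisfy an irreducible
relation $R(\tau,y)=0$ of degree at most $\delta D$. Then
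$y'=-\partial_1R(\tau,y)/\partial_2R(\tau,y)$ has at most
$\delta D(\delta D-1)$ poles. Hence $\tau,y,y'\in\LL(E_y)$ for
an effective divisor $E_y$ of degree at most $\Delta$. For a
polynomial $P$ of degree at most $b$, the function
$P(\tau,y,y')$ lies in $\LL(bE_y)$. This space has dimension at
most $b\Delta+1$, and its nonzero elements have at most
$b\Delta$ zeros.

Suppose that there are more than $2Mb\Delta$ edges. Deleting
vertices of degree at most $b\Delta$ repeatedly leaves a
nonempty subgraph with all degrees larger than $b\Delta$. As
$\binom{b+3}{3}>2M(b\Delta+1)$, there is $P\neq0$ of degree at
most $b$ with $P(\tau,y,y')=0$ for all its vertices $y$. Choose
$P$ of minimal degree. For an edge $u_iv_j$ of the subgraph
with label $z$,
$$0=P(\tau,u_i,u_i')-P(\tau,v_j,v_j')
=(u_i-v_j)\alpha+(u_i'-v_j')\beta,$$
where $\alpha,\beta$ are regular at $z$, and $\beta(z)$ is the
common value of $\partial_3P(\tau,u_i,u_i')$ and
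$\partial_3P(\tau,v_j,v_j')$ at $z$. The order of $u_i'-v_j'$
at $z$ is smaller than that of $u_i-v_j$, so $\beta(z)=0$.

Thus for each vertex $y$ of the subgraph,
$\partial_3P(\tau,y,y')$ has more than $b\Delta$ zeros and
vanishes. By minimality $\partial_3P=0$. But then
$P(\tau,\cdot)$ is a nonzero polynomial of degree at most $b$
with more than $b$ roots in the function field of $\Gamma$.
This contradiction proves \eqref{4.2}.
\hfill$\Box$

\section{A discrete substitute for Sard's theorem}\label{c5}

\begin{theorem}\label{t5.1}
There is a constant $p_0>0$ with the following property. Let
$0<p\leq p_0$, and let $s\geq40$, $\delta\geq1$ and
$0\leq e_0<e$ be integers. Let $f_1,...,f_e$ be polynomials of
degree at most $\delta$ in $x_1,...,x_d$ with independent
coefficients. Suppose that for each $r>e_0$ there are $2s$
variables $x_j$ which do not occur in $f_1,...,f_{e_0}$ and for
which the coefficient of the monomial $x_j$ in $f_r$ is
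$p$-spread.

Then the probability that $(f_1,...,f_{e_0})$ and
$(f_1,...,f_{e-1})$ are clean and $(f_1,...,f_e)$ is not clean
is at most $(2\delta)^{3e}p^{s/3000}$.
\end{theorem}

We use B\'ezout's theorem in the following form. Let
$X_0\subset(\C^*)^d$ be irreducible, and let $h_1,...,h_t$ have
degree at most $\delta$. Consider chains
$X_0\supset...\supset X_t$ in which $X_r$ is a component of
$X_{r-1}\cap\{h_r=0\}$. In step $r$ either $h_r$ vanishes on
$X_{r-1}=X_r$, or the dimension {\it drops} by one. Call $X_t$
a {\it descendant} of $X_0$ under $h_1,...,h_t$. Each component
of $X_0\cap Z(h_1,...,h_t)$ is a descendant, and the degrees of
all descendants add up to at most $\delta^t\deg X_0$.

\medskip
{\bf Proof of Theorem \ref{t5.1}:}
Condition on all coefficients except the $2s$ distinguished
ones in each $f_r$ with $r>e_0$. We may assume that the fixed
system $(f_1,...,f_{e_0})$ is clean. Let $q$ be the largest
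integer with $q^6<1/p$. If $Q$ is the quantile function of a
$p$-spread variable and $0<t<q^{-6}$, the numbers
$Q(t+iq^{-6})$ with $0\leq i<q^6$ are distinct. So its
distribution is a mixture of uniform distributions on sets of
$q^6$ elements. We may therefore assume that each distinguished
coefficient is uniform on such a set.

Split the $2s$ variables of $f_r$ into two {\it halves} of size
$s$. Then $f_r=h_r+\ell_{r1}+\ell_{r2}$, with a fixed
polynomial $h_r$ and independent random linear forms
$\ell_{r1},\ell_{r2}$. For an irreducible $Y\subset(\C^*)^d$
let $\kappa(Y)$ be the maximum, over all halves $(r,\nu)$, of
the largest atom of $\ell_{r\nu}|_Y$. Then
\begin{equation}\label{5.1}
\Pr(f_r|_Y=0)\leq\kappa(Y)\quad\text{for }r>e_0.
\end{equation}
Put $\theta=q^{-s/200}$ and $Z=Z(f_1,...,f_e)$.

{\it Components with $\kappa(Y)>\theta$.} Fix a half, with
index set $J$. Consider the finitely many $Y$ which are
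components of $Z$ for some outcome, and for which
$\kappa(Y)>\theta$ is attained by this half. Let
$L\subset\R^J$ be the subspace of Lemma \ref{t4.2} for this
half, chosen independently of the $f_r$, and put
$$\Lambda=\Bigl\{x\in(\C^*)^d\,\Big|\,
\sum_{j\in J}y_jx_j=0\text{ for all }y\in L\Bigr\}.$$
No $x_j$ vanishes on $Y$. So the lemma applies to the map
$y\mapsto\sum_jy_jx_j|_Y$ and gives
\begin{equation}\label{5.2}
\Pr(\dim L=k,\ Y\subset\Lambda)\geq q^{s/100}\kappa(Y)^k.
\end{equation}

Suppose that this event occurs and that $Y$ is a component of
$Z$. Then $\Lambda$ is irreducible of dimension $d-k$ and
degree 1, and there is a chain from $\Lambda$ to $Y$ under
$f_1,...,f_e$. As $\dim Y\geq d-e$, it has at most $e-k$ drops.
The sets $\Lambda$ and $Z(f_1,...,f_{e_0})$ are defined in
disjoint sets of variables, so their intersection has dimension
$d-k-e_0$. Hence the first $e_0$ steps are drops, and there is
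a set $I$ of $k$ indices $r>e_0$ without a drop. Then $Y$ is a
descendant of $\Lambda$ under $(f_r)_{r\notin I}$, and
$f_r|_Y=0$ for $r\in I$. For fixed $Y$ and $I$ these $k+1$
events are independent. With \eqref{5.1} and \eqref{5.2}, after
cancelling $\kappa(Y)^k$, we get
\begin{multline*}
q^{s/100}\Pr(Y\text{ is a component of }Z)\\
\leq\sum_I\Pr\bigl(Y\text{ is a descendant of }\Lambda
\text{ under }(f_r)_{r\notin I}\bigr).
\end{multline*}
Sum over $Y$ and use that there are at most $\delta^e$
descendants. Then sum over the halves. It follows that $Z$ has
a component with $\kappa(Y)>\theta$ with probability at most
\begin{equation}\label{5.3}
2e\,(2\delta)^eq^{-s/100}.
\end{equation}

{\it Components with $\kappa(Y)\leq\theta$.} Condition on a
clean system $(f_1,...,f_{e-1})$. For each component $X$ of its
zero set choose an $(e-1)$-minor $\Delta_X$ of its Jacobian
matrix which is not zero on $X$ (with $\Delta_X=1$ if $e=1$).
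Let $Y$ be a component of $Z$ with $\kappa(Y)\leq\theta$ on
which $df_1,...,df_e$ are everywhere dependent. It is a
component of some $X\cap\{f_e=0\}$.

If $Y=X$, or if $\Delta_X$ vanishes on $Y$, then $Y$ is on the
list of all $X$ and all components of the sets
$X\cap\{\Delta_X=0\}$. This list does not depend on $f_e$ and
has at most $e\delta^e$ members. By \eqref{5.1} this case has
probability at most $e\delta^e\theta$.

Otherwise $Y$ has codimension one in $X$, and at a general
point of $Y$ the variety $X$ is smooth and $df_e$ vanishes on
its tangent space. Apply Lemma \ref{t4.3} with
$u=h_e+\ell_{e1}$ and $v=-\ell_{e2}$. As
$\sum_X\deg X\leq\delta^{e-1}$, this case has probability at
most $29\,\delta^{3e}\sqrt\theta$.

Together with \eqref{5.3}, the total is at most
$31(2\delta)^{3e}q^{-s/400}$. For small $p_0$ we have
$q\geq\max(q_0,p^{-1/7})$, and the theorem follows.
\hfill$\Box$

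\medskip
Small systems and strongly overdetermined systems are easier.

\begin{lemma}\label{t5.2}
Let $f_1,...,f_e$ be polynomials of degree at most $\delta$,
where $\delta\geq1$, in $d$ variables with independent
coefficients. Suppose that each has a $p$-spread coefficient.

(a) The system is clean with probability at least
$1-C(d,e,\delta)\,p$.

(b) If $e>d$, it has a zero in $(\C^*)^d$ with probability at
most $2^e\delta^dp^{e-d}$.
\end{lemma}

{\bf Proof:}
(a) Condition on all but one $p$-spread coefficient $\xi_r$ of
each $f_r$, and divide by its monomial. The equations become
$F_r(x)=\xi_r$ with Laurent polynomials $F_r$. If the system is
not clean, $\xi$ is a critical value of $F:(\C^*)^d\to\C^e$.
By Sard's theorem the closure of the set of critical values has
dimension less than $e$. By B\'ezout's theorem its degree is
bounded in terms of $d,e,\delta$. So it lies in a hypersurface
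of bounded degree. A nonzero polynomial of degree $D$ vanishes
at independent $p$-spread variables with probability at most
$Dp$, by the induction in \cite{Sc80}.

(b) Take a chain from $(\C^*)^d$ to a component $Y$ of the zero
set, and let $I$ be its set of drops, so $|I|\leq d$. Then $Y$
is one of at most $\delta^d$ descendants under
$(f_r)_{r\in I}$. Given these polynomials, the other $f_r$
vanish on a descendant independently, each with probability at
most $p$. Sum over $I$.
\hfill$\Box$

\section{Proof of Theorem \ref{t3.1}}\label{c6}

Put $d_0=24000$. For $R\geq2$ and $p\leq(2R)^{-d_0}$, two
geometric series give
\begin{equation}\label{6.1}
\sum_{d\geq0}R^{d+1}p^{\max(1,d/d_0)}\leq3R^{d_0+1}p.
\end{equation}
The exceptional utility in the next lemma will be needed in
section \ref{c7}.

\begin{lemma}\label{t6.1}
Let the utilities be independent. Fix a face $\Sigma$ of
dimension $d$ and a star system with at most $d+1$ members. For
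each leaf $j\in S^i$, suppose that among the $U^i(j,\sigma)$
with $\sigma\in\Sigma^{-i}$ at least one is $p$-spread and at
most one is not. Put
$\beta_d=(2m)^{C(d+1)}p^{\max(1,d/d_0)}$ for a sufficiently
large $C$.

(a) If it is the system of a pattern $(\Sigma,B)$, it is clean
with probability at least $1-\beta_d$.

(b) Suppose that it does not belong entirely to one player $i$
with $d_i>0$. Then the probability that it is not clean, while
all proper subsystems are clean, is at most $\beta_d$.
\end{lemma}

{\bf Proof:}
For $p>p_0$ we can arrange $\beta_d\geq1$. So let $p\leq p_0$.
Condition on the utilities of the centers. Then the
coefficients of the system are the utilities of the leaves,
shifted by constants, and they are independent. For $d<d_0$
use Lemma \ref{t5.2} (a) with $\delta=d_0$. For $d\geq d_0$ put
$\delta=m$ and $s=\lfloor d/7\rfloor$. Then $2s\leq d/3-1$ and
$s/3000\geq d/d_0$.

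(a) Suppose that $d_i>2d/3$ for some $i$. At least $d_i$
polynomials belong to player $i$, and they involve only $d-d_i$
variables. By Lemma \ref{t5.2} (b) the system has a zero with
probability at most $2^{d+1}m^dp^{d/3}$. If there is no such
$i$, each polynomial has at least $d/3-1$ linear coefficients
which are $p$-spread. Apply Theorem \ref{t5.1} with $e_0=0$ to
each initial segment of the system.

(b) Suppose that $d_i>d/2$ for some $i$. Put the polynomials of
player $i$ first, and let $e_0$ be their number. They form a
proper subsystem and do not involve the variables of player
$i$. For each other polynomial choose the $2s$ variables among
those of player $i$. If there is no such $i$, each polynomial
has at least $d/2-1$ linear coefficients which are $p$-spread,
and we take $e_0=0$. In both cases Theorem \ref{t5.1} applies.
\hfill$\Box$

\medskip
In the proof of Theorem \ref{t3.1} we may assume
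$p\leq N^{-C}$ for a large $C$, because otherwise there is
nothing to show.

\medskip
{\bf Proof of Theorem \ref{t3.1} (a):}
If the game is not clean, then on some face there is a star
system which is not clean and whose proper subsystems are
clean. These have zeros, so the system has at most $d+1$
members. If it belongs entirely to player $i$, it does not
involve his variables, and we replace $\Sigma^i$ by a set with
one element. Now Lemma \ref{t6.1} (b) applies. There are at
most $|S|N^d$ faces of dimension $d$ and at most
$(N^2+1)^{d+1}$ star systems with at most $d+1$ members. Sum
with \eqref{6.1} and $R=N^C$. Lemma \ref{t2.3} gives the last
sentence of part (a).
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{t3.1} (b):}
Fix a pattern $(\Sigma,B)$ of dimension $d$, and put
$I=\{i\,|\,|B^i|\geq2\}$. For $l\notin I$ write
$\Sigma^l=\{j_l\}$. Let $\Omega$ be the event that at some
mixed strategy combination with support $\Sigma$ all $j_l$ are
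best replies. It depends only on the $U^l$ with $l\notin I$, so
it is independent of the system of the pattern.

Let $\nu$ be the number of tuples in $\prod_{l\notin I}S^l$
whose entries are all best replies at some combination with
support $\Sigma$. For each $l$ the restrictions of the $V^l_j$,
$j\in S^l$, to $\Sigma$ are independent and identically
distributed. Therefore
$$\Pr(\Omega)=\E\nu\Big/\prod_{l\notin I}|S^l|.$$

By \cite{PR93}, $M\geq d$ real polynomials of degree at most
$\delta$ have at most $(C\delta M)^d$ sign vectors in
$\{-,0,+\}^M$ on $\R^d$. So the differences $V^l_j-V^l_k$ have
at most $N^{Cd}$ sign vectors on the face. Let $T$ be the
maximum, over the combinations with support $\Sigma$, of
$\sum_{l\notin I}(r_l-1)$, where $r_l$ is the number of best
replies of player $l$. Then $\nu\leq N^{Cd}2^T$. If $T\geq d+u$
with $u\geq1$, some star system with $d+u$ members has a zero
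on the face. Lemma \ref{t5.2} (b) gives
$$\Pr(T\geq d+u)\leq(2N^2)^{d+u}m^dp^u.$$
For $p\leq1/(8N^2)$ it follows that $\E\nu\leq N^{C(d+1)}$.

By Lemma \ref{t2.3} (a) and Lemma \ref{t6.1} (a), the game is
irregular with probability at most the sum of
$\beta_d\Pr(\Omega)$ over all patterns. The sets $B^i$ with
$i\in I$ have at most $2(d+1)$ elements in total. So there are
at most $N^{C(d+1)}$ choices for $I$ and
$(\Sigma^i,B^i)_{i\in I}$. The choices of the $j_l$ cancel the
denominator in $\Pr(\Omega)$. Now \eqref{6.1} with $R=N^C$
finishes the proof.
\hfill$\Box$

\section{Proof of Theorem \ref{t3.2}}\label{c7}

In this section the constants $C,c>0$ may depend on $m$, and
$n$ is large. Write each utility as $K-\lfloor KZ\rfloor$ with
independent $Z$ which are uniform on $[0,1)$, and put
$Z^\circ=(\lfloor KZ\rfloor+\frac12)/K$. For a face $\Sigma$
and $j\in S^i$, the utilities $U^i(j,\sigma)$ with
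$\sigma\in\Sigma^{-i}$ give {\it rows} $Z_j$ and $Z_j^\circ$ in
$[0,1]^{\Sigma^{-i}}$. A combination $g$ with support $\Sigma$
gives the probability vector $a=a^i(g)=\bigotimes_{l\neq i}g^l$
on $\Sigma^{-i}$. The best replies of player $i$ are the $j$
which minimize $a\cdot Z_j^\circ$.

For $K$ near $n\log n$, the bound of Lemma \ref{t6.1} cannot be
summed over all patterns. We also have to use that few patterns
are fitted by an equilibrium. We will express this by a change
of measure which keeps the utilities independent, so that
Lemma \ref{t6.1} still applies.

Until the proof of part (b), assume $K\geq n\log n$. Let $Z$
and $Z^\circ$ denote one row, and let $F_a$ be the distribution
function of $a\cdot Z$. It is log-concave \cite{Pr73}, and
$F_a'\leq\sqrt2/\|a\|_2$ \cite{Ba86}. Also
$F_a'\leq1/\max_\sigma a_\sigma\leq n^{m-1}$. Estimates like
\eqref{7.1} below are known for log-concave measures, see
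\cite{BC25}.

\begin{lemma}\label{t7.1}
(a) $\Pr(a\cdot Z^\circ<t)\geq F_a(t)-3/n$ for all $t$.

(b) Let $F_a(t)=\mu\in[2/n,1/2]$ and $\lambda=F_a'(t)/\mu$.
Then $\log2\leq\lambda\leq n^m$, and
$\lambda a_\sigma\leq\sqrt n$ for all but at most one $\sigma$.
The function $\varphi(u)=\log\E\exp(u\lambda(t-a\cdot Z))$
satisfies
\begin{equation}\label{7.1}
\log\mu\leq\varphi(u)\leq u\log\mu-\log(1-u)
\quad\text{for }0\leq u<1.
\end{equation}
\end{lemma}

{\bf Proof:}
(a) The entries of $Z-Z^\circ$ are independent, centered and at
most $1/(2K)$ in absolute value. Put $\rho=\|a\|_2/n$. By
Hoeffding's inequality, $a\cdot(Z-Z^\circ)\leq-\rho$ has
probability at most $\exp(-2K^2/n^2)\leq1/n$. So the
probability in (a) is at least
$F_a(t-\rho)-1/n\geq F_a(t)-3/n$.

(b) Log-concavity gives $F_a(y)\leq\mu\exp(\lambda(y-t))$ for
all $y$. For $y=1$ we get $\lambda\geq\log2$. For $y=a\cdot Z$
we get the upper bound in \eqref{7.1}, because $F_a(a\cdot Z)$
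is uniform on $[0,1]$. The lower bound comes from the event
$a\cdot Z\leq t$. Next, $\lambda\leq n^{m-1}/\mu\leq n^m$.
If $a$ has two or more entries, let $a_1\geq a_2$ be the
largest two. Then $F_a'$ is Lipschitz with constant
$1/(a_1a_2)$. So
$\mu\geq F_a'(t)^2a_1a_2/2\geq(\lambda\mu a_2)^2/2$, and
$\lambda a_2\leq\sqrt{2/\mu}\leq\sqrt n$.
\hfill$\Box$

\medskip
A {\it grid point} is a mixed strategy combination whose
coordinates are multiples of $n^{-m-3}$. The next proof uses
random rounding, a device which is used for nets in
\cite{Li21}.

\begin{lemma}\label{t7.2}
Fix a face $\Sigma$ of dimension $d$, a player $i$ and
$\mu\in[2/n,1/2]$. Let $P$ be the law of a row $Z^\circ$. There
is a set $\QQ$ of at most $(\log n)^{C(d+1)}$ product
probability measures on the support of $P$ with the following
properties.
\begin{list}{}{}
\item[(i)] Under each $Q\in\QQ$, all but at most one of the
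entries are $n^{-1/2}$-spread.
\item[(ii)] Let $a=a^i(g)$ for a grid point $g$ with support
$\Sigma$. If $z_1,...,z_k$ are values of $Z^\circ$ with
$F_a(a\cdot z_j)\leq\mu$, then some $Q\in\QQ$ satisfies
$$\prod_{j=1}^k\frac{Q(z_j)}{P(z_j)}\geq(8\mu\log n)^{-k}.$$
\end{list}
\end{lemma}

{\bf Proof:}
For a positive vector $b$ on $\Sigma^{-i}$, let $Q_b(z)$ be
proportional to $\exp(-b\cdot z)P(z)$. This is a product
measure, and entry $\sigma$ has largest atom
$$\frac{1-\exp(-b_\sigma/K)}{1-\exp(-b_\sigma)}
\leq\frac{1+b_\sigma}{K}.$$
Put $\Psi(b)=\log\E\exp(-b\cdot Z)=\sum_\sigma\psi(b_\sigma)$,
where $\psi(y)=\log((1-\exp(-y))/y)$. As
$Z^\circ=\E(Z|Z^\circ)$, Jensen's inequality gives
\begin{equation}\label{7.2}
Q_b(z)/P(z)\geq\exp(-b\cdot z-\Psi(b)).
\end{equation}
The function $\psi''(y)=y^{-2}-(2\sinh(y/2))^{-2}$ lies between
two positive multiples of $1/(1+y^2)$.

Put $\varepsilon=1/\log n$. Let $\QQ$ consist of the $Q_b$ with
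$b=\bigotimes_{l\neq i}b^l$, where all entries of the $b^l$ are
integer powers of $1+\varepsilon$ in $[n^{-m-4},n^{m+1}]$, and
where at most one entry of $b$ exceeds $2\sqrt n$. The $b^l$
have at most $d+m$ entries in total, each with at most
$C\log^2n$ values. This gives the size of $\QQ$, and (i) holds.

For (ii) take $t,\lambda,\varphi$ from Lemma \ref{t7.1} (b),
and put $b=(1-\varepsilon)\lambda a$. The mean $\bar z$ of the
$z_j$ satisfies $a\cdot\bar z\leq t$. By \eqref{7.1},
\begin{equation}\label{7.3}
-b\cdot\bar z-\Psi(b)\geq-\varphi(1-\varepsilon)
\geq-\log(\mu\log n)-1.
\end{equation}
Put $\Theta=\sum_\sigma(\lambda a_\sigma)^2/
(1+(\lambda a_\sigma)^2)$. Then $\varphi''\geq c\Theta$ on
$[0,1]$. By \eqref{7.1},
$\varphi(0)-2\varphi(\frac14)+\varphi(\frac12)\leq2\log n$.
So $\Theta\leq C\log n$.

Write $b$ as the tensor product of the $g^l$, with the scalar
put into one factor. Round each entry of each factor at random
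to one of the two adjacent powers of $1+\varepsilon$,
independently and without bias. The resulting tensor $b'$
satisfies $\E b'=b$ and
$|b'_\sigma/b_\sigma-1|\leq C\varepsilon$, and $Q_{b'}\in\QQ$
by Lemma \ref{t7.1} (b). Taylor's formula gives
$\E\Psi(b')-\Psi(b)\leq C\varepsilon^2\Theta\leq1$. So for some
$b'$ the left side of \eqref{7.3} decreases by at most 1 when
$b$ is replaced by $b'$. With \eqref{7.2} and $\exp(2)<8$ we
obtain (ii).
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{t3.2} (a):}
Call $(\Sigma,B)$ a {\it tie pattern} if $|B^i|\geq2$ and
$|\Sigma^{-i}|=1$ for some $i$. By Lemma \ref{t2.3} (a) we have
to bound the probability that an equilibrium fits a pattern
whose system is not clean.

{\it Step 1: Best replies lie in small half-spaces.} Put
$\mu_d=(d+1)(\log n)^2/n$. Let $\Omega$ be the following event.
For each $d$ with $\mu_d\leq\frac12$, each grid point $g$ with
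a support of dimension $d$, and each $i$, some $j\in S^i$
satisfies $F_a(a\cdot Z_j^\circ)\leq\mu_d/2$, where $a=a^i(g)$.
By Lemma \ref{t7.1} (a) this fails for given $g$ and $i$ with
probability at most $\exp(-n\mu_d/4)$. There are at most
$n^{C(d+1)}$ such grid points. So $\Pr(\Omega)\geq1-1/n$.

Suppose that $\Omega$ occurs and that an equilibrium $g_*$ fits
$(\Sigma,B)$, with $\mu_d\leq\frac12$. For each player, round
his probabilities up to multiples of $n^{-m-3}$ and subtract
the excess from the largest one. This gives a grid point $g$
with support $\Sigma$ and
$\|a^i(g)-a^i(g_*)\|_1\leq2mn^{-m-2}$. Let $a=a^i(g)$. For
$j\in B^i$ the number $a\cdot Z_j^\circ$ exceeds the minimum
over $S^i$ by at most $4mn^{-m-2}$. As $F_a'\leq n^{m-1}$,
\begin{equation}\label{7.4}
F_a(a\cdot Z_j^\circ)\leq\mu_d\quad\text{for all }j\in B^i.
\end{equation}

{\it Step 2: Patterns which are not tie patterns.} Fix such a
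pattern, and put $k=\sum_i|B^i|\in\{d+m,d+m+1\}$ and
$p=n^{-1/2}$. Its system depends only on the $k$ rows
$Z_j^\circ$ with $j\in B^i$, and the row of each leaf has at
least two entries.

Let $\mu_d\leq\frac12$. Choose for each player $i$ a measure
from Lemma \ref{t7.2}, and let his rows be independent with
this law. For each of the at most $(\log n)^{C(d+1)}$ choices,
Lemma \ref{t6.1} (a) shows that the system is clean with
probability at least $1-\beta_d$. If $\Omega$ occurs and an
equilibrium fits the pattern, then by \eqref{7.4} one of these
laws has density at least $(8\mu_d\log n)^{-k}$ at the $k$
given rows. Hence the probability that $\Omega$ occurs, an
equilibrium fits the pattern, and its system is not clean, is
at most
$$(\log n)^{C(d+1)}(8\mu_d\log n)^k\beta_d.$$
For $\mu_d>\frac12$ the same bound follows directly from
Lemma \ref{t6.1} (a).

The number of patterns with given $d$ and $k$ is at most
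$$k\binom{mn}{k}\leq k\Bigl(\frac{3mn}{d+1}\Bigr)^k
=k\Bigl(\frac{3m\log^2n}{\mu_d}\Bigr)^k.$$
The powers of $\mu_d$ cancel. By \eqref{6.1} with
$R=(\log n)^C$, all these patterns together contribute at most
$(\log n)^Cn^{-1/2}\leq n^{-1/3}$.

{\it Step 3: Tie patterns.} Suppose that an equilibrium fits a
tie pattern. Then it has the form $(x,\sigma)$ with
$\sigma\in S^{-i}$, the set $M$ of best replies of player $i$
to $\sigma$ has at least two elements, and $x$ is supported in
$M$. For fixed $i$ and $\sigma$,
\begin{equation}\label{7.5}
\Pr(|M|\geq r)\leq\binom nr\sum_{v=1}^KK^{-r}
\Bigl(\frac vK\Bigr)^{n-r}
\leq\frac{2}{r!}\Bigl(\frac nK\Bigr)^{r-1}.
\end{equation}
So with probability at least $1-1/n$ all these sets $M$ have at
most $\log n$ elements.

Condition on $U^i$, with $|M|=r\leq\log n$. Scale $x\in\R^M$ so
that its largest entry is 1. Round its entries up to the set
$\{1,\frac12,...,2^{-h}\}$, where $h=\lceil2\log_2n\rceil$. The
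result $x'$ satisfies $x\leq x'\leq2x+n^{-2}$, and there are at
most $r(h+1)^{r-1}$ possibilities for it. For $l\neq i$
consider the rows $Z_j\in[0,1]^M$, $j\in S^l$, of the face
given by $M$ and $\sigma$. Put
$T_l=\min_{j\neq\sigma_l}x'\cdot Z_j$. If $\sigma_l$ is a best
reply at $(x,\sigma)$, then $x\cdot Z_{\sigma_l}\leq T_l+r/K$,
and so
\begin{equation}\label{7.6}
x'\cdot Z_{\sigma_l}\leq2T_l+3/n.
\end{equation}

Fix $x'$. The distribution function $F$ of $x'\cdot Z$
satisfies $F(t)\leq t$ and, by scaling, $F(4t)\leq4^rF(t)$ for
$t\geq0$. Also $\E F(T_l)=1/n$. Hence \eqref{7.6} has
probability at most $\E F(4T_l)+F(6/n)\leq(4^r+6)/n$,
independently for the $m-1$ players $l$. With \eqref{7.5}, the
sets $M$ with $2\leq|M|\leq\log n$ contribute at most
$$mn^{m-1}\sum_{r\geq2}\frac{2}{(r-1)!}
\Bigl(\frac{n(h+1)}{K}\Bigr)^{r-1}
\Bigl(\frac{4^r+6}{n}\Bigr)^{m-1}\leq C\,\frac{n\log n}{K}.$$
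The three steps together prove part (a).
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{t3.2} (b):}
By passing to subsequences we may treat the following two cases
separately.

{\it The case $K\leq n^{1/2+1/(4m)}$.} Call a pure strategy
combination {\it top} if all players get $K$. This happens
independently with probability $K^{-m}$. If two top
combinations differ only in the strategy of player 1, the
segment between them consists of equilibria. For each
$\sigma\in S^{-1}$ there are two such combinations with
probability at least $c\min(1,nK^{-m})^2$, independently in
$\sigma$. As $n^{m-1}\cdot n^2K^{-2m}\geq\sqrt n$, the claim
follows.

{\it The case $K>n^{1/2+1/(4m)}$.} Fix $\sigma\in S^{-1}$ and a
pair of strategies of player 1. Let $\Omega_\sigma$ be the
event that all $\sigma_l$, $l\geq2$, are best replies at
$(x,\sigma)$ for all $x$ in some interval of mixtures of this
pair. Intervals are meant to have positive length. We claim
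\begin{equation}\label{7.7}
\Pr(\Omega_\sigma)\geq c\,n^{1-m}\log n.
\end{equation}
By the symmetry of the rows, $n^{m-1}\Pr(\Omega_\sigma)$ is the
expected number of tuples $(j_2,...,j_m)$ which are best
replies at $(x,\sigma)$ on a common interval. This is at least
the expected number of $j\in S^2$ which are best replies on an
interval. The following count is a discrete form of the
estimate of R\'enyi and Sulanke \cite{RS63} for convex hulls of
random points in a square.

Let $w$ run through the powers of 3 in $[1,n^{1/(8m)}]$, and
put
$$R_w=\frac{[1,2]}{w\sqrt n}\times\frac{w\,[1,2]}{\sqrt n},
\qquad
R_w'=\frac{[0,5]}{w\sqrt n}\times\frac{w\,[0,5]}{\sqrt n}.$$
All sides are at least $n^{1/(8m)}/K$ long. So a row
$Z_j^\circ$ of player 2 lies in $R_w$ with probability
$(1+o(1))/n$ and in $R_w'$ with probability $(25+o(1))/n$. With
probability at least $c$, one of his $n$ rows lies in $R_w$ and
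none lies in $R_w'-R_w$. The form $wz_1+z_2/w$ is at most
$4/\sqrt n$ on $R_w$ and exceeds $5/\sqrt n$ outside $R_w'$. So
then, for all mixtures near the ratio $w:1/w$, the rows of his
best replies lie in $R_w$, and one of them is a best reply on
an interval. The sets $R_w$ are disjoint. This proves
\eqref{7.7}.

Put $z=(n-1)/K$. Player 1 has a unique best reply to $\sigma$
with probability
$$\frac nK\sum_{u=1}^K\Bigl(1-\frac uK\Bigr)^{n-1}
\leq\frac{n}{K(\exp(z)-1)}
\leq\frac{n}{n-1}\cdot\frac{1}{1+z/2}.$$
As $z\log n\to\infty$, the probability $\pi_0$ of two or more
best replies satisfies $\pi_0\log n\to\infty$. Choose
$\pi\leq\pi_0$ with $\pi\to0$ and $\pi\log n\to\infty$. Select
each $\sigma$ with two or more best replies with probability
$\pi/\pi_0$, and attach to it a uniformly chosen pair of its
best replies. Then the $\sigma\in S^{-1}$ are selected
independently with probability $\pi$, and the pairs are
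independent and uniform in $S^1$.

Say that two selected combinations are in {\it conflict} if
they differ in exactly one entry and their pairs intersect. The
expected number of selected combinations in a conflict is at
most $4m\pi^2n^{m-1}=o(\pi n^{m-1})$, and
$\pi n^{m-1}\to\infty$. So with probability tending to 1, at
least $\pi n^{m-1}/2$ selected combinations are in no conflict.

Condition on $U^1$, the selection and the pairs. For the
combinations in no conflict, the events $\Omega_\sigma$ depend
on disjoint sets of utilities of the players $2,...,m$. By
\eqref{7.7}, none of them occurs with probability at most
$\exp(-c\pi\log n)$, which tends to 0. Each one which occurs
gives a segment of equilibria.
\hfill$\Box$

\begin{remark}\label{t7.3}
Steps 1 and 2 in the proof of part (a) show a little more. For
fixed $m$ and $K\geq n\log n$, with probability
$1-O(n^{-1/3})$ every equilibrium in which at least two players
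mix is regular. So at the threshold the only remaining
obstruction is a tie between best replies to a pure strategy
combination.
\end{remark}

\end{document}
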